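# Composable Core-sets for Monotone Homogeneous Diversity Measures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A composable core-set is a subset of a point set that can stand in for it when a diverse set of $k$ points is chosen from a union of point sets. Indyk, Mahabadi, Mahdian and Mirrokni constructed such core-sets for ten diversity measures and asked which measures have them. We study this question in general metric spaces, for all measures that are symmetric, monotone and homogeneous functions of the pairwise distances.

For each such measure we give a formula for the infimum of the approximation factors achievable with size independent of the number of points. Its value always lies between 3 and 5, and one construction approaches it for all measures at once. We then determine the size needed for remote-$\Pi$ problems, where diversity is the weight of the lightest subgraph from an arbitrary graph family $\Pi$. For approximation factors $208\le\alpha\le k$, the optimal size in the worst case over $\Pi$ is $k^{\Theta(\sqrt{\log k/\log\alpha})}$. Thus every remote-$\Pi$ problem has constant-factor core-sets of size $k^{O(\sqrt{\log k})}$, while some have none of polynomial size.

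**Keywords:** Core-set; Diversity; Dispersion; Lower bounds

## 1. INTRODUCTION

A common way to find a diverse subset of a massive data set is to split the data into blocks, keep a few points from each block, and solve the problem on the points kept. If this always loses at most a factor $\alpha$, the selection rule is an *$\alpha$-composable core-set* [11]. On $n$ points, a core-set of size $K$ yields a streaming algorithm that stores $O(\sqrt{nK})$ points, a one-round map-reduce algorithm, and a data structure for diverse near neighbor search.

There is no agreed way to measure diversity. Chandra and Halldórsson [7] organized many candidates as *remote-$\Pi$* problems: choose $k$ points so that their lightest subgraph of type $\Pi$ (an edge, a spanning tree, a perfect matching, and so on) is as heavy as possible. Indyk et al. [11] gave core-sets for ten of these problems and ruled out polynomial-size, constant-factor core-sets for coverage. They closed by asking for a general characterization of the measures that have small composable core-sets, and for better approximation factors. In this paper we address these questions for whole classes of measures.

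**Our results.** By a *measure* we mean a function of the pairwise distances of $k$ points that ignores their order, does not decrease when distances grow, and scales linearly with the distances. Table 1 summarizes the results.

| Class | Approx. factor | Size | Lower bound |
|---|---|---|---|
| All measures | $(1+\epsilon)\alpha^*(div)$ | depends only on $k,\epsilon$ | no bounded size for any factor below $\alpha^*(div)$ |
| All measures | $5+\epsilon$ | $2^{O(k^2)}$ for fixed $\epsilon$ | for each factor and odd $k\ge7$, some measure needs $2^{(k-1)/2}$ |
| Remote-$\Pi$ | any $\alpha\in[208,k]$ | $k^{O(\sqrt{\log_\alpha k})}$ | some $\Pi$ needs $k^{\Omega(\sqrt{\log_\alpha k})}$ |

Table 1: Composable core-sets in general metric spaces.

The first row characterizes core-sets of bounded size. Every measure $div$ has a threshold $\alpha^*(div)\in[3,5]$, given by an optimization over $k$-point configurations (Definition 3). Core-sets of bounded size exist for every factor above it and for no factor below it. The threshold is 3 for nine of the ten measures in [11], but there are measures for which it is at least $7/2$.

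The last row settles the worst-case size for remote-$\Pi$ problems, up to the constant in the exponent. The upper bound does not need to know $\Pi$, and it extends to concave Lipschitz measures. The lower bound shows that for every $\beta$, some remote-$\Pi$ problem forces core-sets of size $k^\beta$ to lose a fixed power of $k$. So a barrier of the kind found for coverage in [11] already occurs for pairwise measures. Our hard families are built for this purpose, and we do not give a measure-by-measure criterion for *polynomial* size.

**Our techniques.** For the characterization we show that there is only one way to lose information: a discarded point may hide in a large, nearly equilateral set of kept points. Every other discarded point can be replaced almost without loss.

Replacing optimal points one at a time is too expensive for the size bound. Instead we use the concavity of remote-$\Pi$ objectives. It suffices to find $k$ kept points and a *random* bijection from them to the optimum that stretches each distance little in expectation. This lets a heavy cluster of the optimum move to a stored location and evict the lighter clusters there. The evicted points get no representatives nearby. They become the images of random members of the heavy cluster. The lower bound builds clusters that cannot be evicted in this way.

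**Related Work.**

*Core-sets for particular measures:* Aghamolaei et al. [1] improved several factors of [11] and proved a lower bound of 3 for a large class of measures. Our Theorem 3 extends this kind of bound to the exact threshold. Ceccarello et al. [6] obtained factor $1+\epsilon$ for several measures in doubling metrics. Mahabadi and Narayanan [13] obtained constant factors for remote-matching and remote-pseudoforest, the two cases left open in [11]. Both papers discuss keeping $k$ points in each of $k$ greedy clusters. For a general $\Pi$, that construction gives a factor proportional to the ratio between the largest and smallest edge counts in $\Pi$, which can be of order $k^2$. For fairness constraints see [14], and for off-line algorithms see [2, 5, 7].

*Other objectives:* Spectral spanners [12] give one core-set for a class of spectral objectives, and are close in spirit to our measure-oblivious constructions. Coverage and submodular objectives are studied in [3, 15].

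*Tools:* Algorithm 1 is a metric version of the tree argument of Erdős and Rado [8]. Controlling distances in expectation is familiar from probabilistic embeddings [4]. Theorem 3 uses Solecki's extension theorem [16].

## 2. PRELIMINARIES

Fix $k\ge2$. Point sets are finite subsets of a metric space $(\Delta,dist)$, and $B(x,t)$ is a closed ball. Let $U$ be the metric on $[k]$ in which all distances between distinct points are 1.

**Definition 1.** A **measure** is a function $div$ from metrics on $[k]$ to nonnegative reals, not identically zero, with three properties:

- it is invariant under permutations of $[k]$;
- $div(D)\le div(D')$ whenever $D\le D'$ entrywise;
- $div(aD)=a\cdot div(D)$ for all $a>0$.

These imply $div(D)>0$ for every metric $D$. The diversity of a $k$-point set is that of its induced metric, and $div_k(S)$ is the maximum diversity of a $k$-subset of $S$.

**Definition 2** ([11]). A map $c$ with $c(S)\subseteq S$ is an **$\alpha$-composable core-set** for $div$ if, for all sets $S_1,\dots,S_L$ of at least $k$ points each,
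$$div_k\Big(\bigcup_i c(S_i)\Big)\ge\frac1\alpha\, div_k\Big(\bigcup_i S_i\Big).$$
It has size $K$ if $|c(S)|\le K$ for all $S$. In particular $K\ge k$.

**Definition 3.** A **template** is a metric $D$ on $[k]$ together with numbers $\delta_i\ge0$ such that $\delta_i\le2D_{ij}$ for all $j\ne i$. Its **blow-up** $Z(D,\delta)$ is the metric space obtained from $D$ by replacing each $i$ having $\delta_i>0$ by $k$ copies at mutual distance $\delta_i$. Copies of $i$ and $j\neq i$ remain at distance $D_{ij}$. Its **inflation** is the metric $D^\delta_{ij}=D_{ij}+\delta_i+\delta_j$ for $i\ne j$. The **threshold** of a measure is
$$\alpha^*(div)=\sup_{(D,\delta)}\frac{div(D^\delta)}{div_k(Z(D,\delta))}.$$

**Definition 4.** Let $\Pi$ be a nonempty family of simple graphs on $[k]$, each with at least one edge. The **remote-$\Pi$** diversity of a $k$-set $A$ is the minimum total edge length of a graph in $\Pi$, over all bijections from $[k]$ to $A$. For $\kappa\ge1$, a measure is **$\kappa$-Lipschitz** if $div(D+\eta U)\le div(D)+\kappa\eta\, div(U)$ for all $D$ and all $\eta>0$.

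A remote-$\Pi$ measure is a minimum of linear functions, so it is concave. It is $\kappa$-Lipschitz, where $\kappa\le k^2$ is the ratio between the largest and smallest edge counts in $\Pi$. The ten measures of [11] have this form if an edge may be counted twice. All but remote $t$-cycles have $\kappa=1$.

### 2.1 Greedy Nets and GMM

The list $net(X,t)$ is built by scanning $X$ and adding each point whose distance to all listed points exceeds $t$. Its points are more than $t$ apart, and every point of $X$ is within $t$ of one of them.

The GMM algorithm [9] starts from any point of $S$ and repeatedly adds the farthest point until it has $k$ points. Let $r_S$ be their minimum pairwise distance. Every point of $S$ is within $r_S$ of one of them.

### 2.2 Split Algorithm

Given $0<\epsilon\le1/10$ and an integer $N\ge2k$, let $m=\lceil\log_{1+\epsilon}(8/\epsilon^2)\rceil+1$. A *band* is an interval $[(1+\epsilon)^e,(1+\epsilon)^{e+1})$ with $e\in\mathbb Z$. The core-set of $S$ consists of the points kept by Split$(S,mN^2)$.

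**Algorithm 1** Split$(X,h)$

1. If $h=0$, return. If $|X|\le1$, keep $X$ and return.
2. Keep two points $z,z'\in X$ at distance $R=diam(X)$.
3. Put the other points within $\epsilon R/4$ of $z$ into an *inner* class. Divide the remaining points into classes by the band containing their distance to $z$.
4. Call Split$(X',h-1)$ for each class $X'$.

Each call creates at most $m+1$ classes, so at most $2(m+1)^{mN^2}$ points are kept.

### 2.3 Explore Algorithm

Given $\lambda\ge8$ and $\kappa\ge1$, set
$$s=1+\lfloor\log_\lambda\kappa\rfloor,\quad \ell=\lceil\sqrt s\,\rceil,\quad P=12\lambda^{\ell+4},\quad W_0=(8P)^s\,k^{\ell+5}(4k)^{4\ell}.$$
For an input $S$ and integers $j$, let $t_j=r_S\lambda^{-j}$ and $\rho_j=t_{j+\ell+4}$. A point $z\in S$ is **$j$-rich** if $net(S\cap B(z,t_{j+2}),\rho_j)$ has at least $k$ points. The first $k$ of them are its **witnesses** at level $j$.

The core-set consists of the GMM points and the points kept by Explore$(u,0,W_0)$ for each GMM point $u$.

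**Algorithm 2** Explore$(u,j,W)$

1. Let $X=S\cap B(u,t_j)$.
2. If $j\ge s$, keep $\min(k,|X|)$ points of $X$ and return.
3. Form the *plain* list $net(X,t_{j+1})$, the *rich* list $net(\{z\in X: z\text{ is }j\text{-rich}\},t_{j+1})$, and the *long* list $net(X,t_{j+\ell})$.
4. Keep the first $k$ points of the plain list, and the witnesses of the first $\lfloor W_0\rfloor$ points of the rich list. If a list is shorter, use all of it.
5. For each list and each position $i\le W/4$ in it, call Explore$(z,j',W/(4i))$, where $z$ is its $i$th point. Here $j'=j+\ell$ for the long list and $j'=j+1$ otherwise.

A call with budget $W\ge1$ generates at most $W^2$ calls, including itself. This is clear for $W<4$. Otherwise induction bounds the number by $1+3\sum_i (W/4i)^2\le W^2$.

The size is therefore at most $3k^2W_0^3$. Since $(8P)^s\le(\lambda\kappa)^{\ell+7}$, this is
$$(\lambda k\kappa)^{O(\sqrt s)}.\tag{1}$$
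The running time is polynomial in this bound and $|S|$.

## 3. COMPOSABLE CORE-SETS FOR GENERAL MEASURES

Throughout this section, $S_1,\dots,S_L$ are the input sets, $T$ is the union of their core-sets, and $O$ is an optimal $k$-subset of $\bigcup_iS_i$. We assign each point of $O$ to one input set containing it.

### 3.1 Arbitrary Measures

**LEMMA 1.** *Let $C$ be the Split core-set of $S$. Every $x\in S\setminus C$ has one of the following.*

- *A **ladder**: points $w_1,\dots,w_N\in C$ with $dist(x,w_{a+1})\le\epsilon\, dist(x,w_a)$ for all $a<N$.*
- *A **cloud** of some width $\delta>0$: $N$ points of $C$ whose distances to each other and to $x$ lie in $[\delta,(1+\epsilon)\delta)$.*

PROOF. Let $X_1\supset\dots\supset X_{mN^2}$ be the sets of the recursion that contain $x$, with kept points $z_i,z_i'$ and diameters $R_1\ge R_2\ge\cdots$. One of $z_i,z_i'$ is at distance between $R_i/2$ and $R_i$ from $x$.

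Cut the indices into $N$ consecutive blocks of length $mN$. If the diameter falls by a factor of at least $2/\epsilon$ from the start of each block to the start of the next, these starts give a ladder.

Otherwise some block starts with diameter $R$, and the next starts with diameter greater than $\epsilon R/2$. Within this block $x$ never enters an inner class, since such a class has diameter at most $\epsilon R/2$. Hence $dist(x,z_i)\in(\epsilon^2R/8,R]$ throughout the block. This range meets at most $m$ bands, so $N$ of these distances share a band $[\delta,(1+\epsilon)\delta)$. If $i<i'$ are two of their indices, then $z_{i'}\in X_{i+1}$, so $dist(z_i,z_{i'})$ lies in the same band. This gives a cloud. □

**THEOREM 1.** *For every $k\geq 2$ and $\epsilon>0$ there is a map, of size depending only on $k$ and $\epsilon$, that is a $(1+\epsilon)\alpha^*(div)$-composable core-set for every measure $div$. For fixed $\epsilon$, factor $5+\epsilon$ is achieved for every measure with size $2^{O(k^2)}$.*

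PROOF. We use Split and prove the factors with $O(\epsilon)$ in place of $\epsilon$. Rescaling $\epsilon$ gives the theorem.

First we replace, one at a time, each $x\in O\setminus T$ that has a ladder. Let $y$ be another point of the current set. At most two ladder points $w$ satisfy
$$\epsilon\, dist(x,y)<dist(x,w)<2\,dist(x,y).$$
Every other ladder point has $dist(w,y)\ge(1-\epsilon)dist(x,y)$. As $N\ge2k$, some $w$ works for all $y$, and we replace $x$ by it. Each pair is affected at most twice. We obtain $O'=\{x_1,\dots,x_k\}$ with $div(O')\ge(1-\epsilon)^2div(O)$.

If $x_i\in T$, put $Z_i=\{x_i\}$ and $\delta_i=0$. Otherwise let $Z_i\subseteq T$ be a cloud of $x_i$, of width $\delta_i$. For any $z_i\in Z_i$ and $z_j\in Z_j$,
$$dist(x_i,x_j)\le dist(z_i,z_j)+(1+\epsilon)(\delta_i+\delta_j).\tag{2}$$

For the second statement take $N=2k$, and choose the $z_i$ in nondecreasing order of $\delta_i$. Each earlier choice is at distance less than $\delta_i/2$ from at most one point of $Z_i$. We can therefore choose distinct points with $dist(z_i,z_j)\ge\max(\delta_i,\delta_j)/2$. By (2), $div(O')\le(5+4\epsilon)div_k(T)$.

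For the first statement we use the bipartite Ramsey theorem [10]: for all $a,c$ there is $n$ such that every $c$-coloring of the edges of $K_{n,n}$ contains a monochromatic $K_{a,a}$.

Consider $i\ne j$ with $\delta_{ij}=\max(\delta_i,\delta_j)>0$. The distances between $Z_i$ and $Z_j$ lie in an interval of length $3\delta_{ij}$. Color them by $O(1/\epsilon)$ subintervals of length $\epsilon\delta_{ij}$. Apply the Ramsey theorem to each such pair in turn, or the pigeonhole principle if one side is a singleton. For $N$ large enough in terms of $k$ and $\epsilon$, this shrinks every cloud to $k$ points so that the distances between $Z_i$ and $Z_j$ differ by at most $\epsilon\delta_{ij}$.

The wider cloud has two points at distance at least $\delta_{ij}$. So some distance between $Z_i$ and $Z_j$ is at least $\delta_{ij}/2$, and all are at least $(1/2-\epsilon)\delta_{ij}$. In particular the sets $Z_i$ are disjoint.

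Choose any $z_i\in Z_i$, and set $D_{ij}=dist(z_i,z_j)$ and $\delta'_i=(1-2\epsilon)\delta_i$. Then $(D,\delta')$ is a template. Distances inside $Z_i$ are at least $\delta_i'$. Distances between $Z_i$ and $Z_j$ are at least $D_{ij}-\epsilon\delta_{ij}\ge(1-3\epsilon)D_{ij}$. Thus $div_k(T)\ge(1-3\epsilon)div_k(Z(D,\delta'))$. By (2),
$$div(O')\le\frac{1+\epsilon}{1-2\epsilon}\,div(D^{\delta'})\le(1+O(\epsilon))\,\alpha^*(div)\,div_k(T).\qquad\square$$

**LEMMA 2.** *Every measure has $3\le\alpha^*\le5$. Every 1-Lipschitz measure has $\alpha^*=3$. For $k=7$, some measure has $\alpha^*\ge7/2$.*

PROOF. The template with $D=U$ and all $\delta_i=1$ has ratio 3. For every template, $D^\delta\le5D$ and the blow-up contains a copy of $D$. This proves the first statement.

Let $\bar\delta=\max_i\delta_i$. A 1-Lipschitz measure has $div(D^\delta)\le div(D)+2\bar\delta\,div(U)$. Both $div(D)$ and $\bar\delta\,div(U)$ are at most $div_k(Z(D,\delta))$, which proves the second statement.

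For the third, let $D$ be the metric of the 7-cycle and let all $\delta_i=2$. Define
$$div(A)=\max_f\min_{i\ne j}\frac{dist(f(i),f(j))}{D^\delta_{ij}},$$
where $f$ ranges over bijections $[7]\to A$. Then $div(D^\delta)\ge1$. Suppose a 7-subset of the blow-up has diversity above $2/7$. It has no pair at distance 1, so it uses copies of at most three vertices. Its pairs at distance 3 then form a bipartite graph, because no three vertices of the cycle are pairwise at distance 3. But the pairs with $D^\delta_{ij}=7$ form an odd cycle, and each must map to a pair at distance 3. This is a contradiction. □

### 3.2 Concave Measures and Remote-$\Pi$

**THEOREM 2.** *Let $\alpha\ge208$ and $\kappa\ge1$. Explore, with $\lambda=\alpha/26$, is an $\alpha$-composable core-set for every concave $\kappa$-Lipschitz measure. Its size is $(\alpha k\kappa)^{O(\sqrt{1+\log_\alpha\kappa})}$.*

The size follows from (1), since $\lambda\ge\alpha^{1/3}$. For the approximation factor, write
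$$r=\max_i r_{S_i},\qquad \eta=3r/\kappa,\qquad n(x,t)=|O\cap B(x,t)|.$$
We first describe what the core-sets store around each optimal point.

**LEMMA 3.** *Each $x\in O$ can be given one of three types.*

- ***Near:*** *$x\in T$, or $T$ has $k$ points within $\eta$ of $x$.*
- ***Solo:*** *$x$ has $k$ sites, all in $T$.*
- ***Group:*** *$x$ has at least $P\cdot n(x,6t)/n(x,\rho)$ sites, where $\rho=\rho(x)=t\lambda^{-\ell-4}$. Each site has $k$ witnesses in $T$, which are within $t/\lambda^2$ of it and more than $\rho$ apart.*

*In the last two cases $t=t(x)>\eta/3$ is a number called the scale of $x$. The sites are points within $2t$ of $x$ that are more than $t/\lambda$ apart.*

PROOF. In the input set of $x$ we follow a sequence of pairs $(u,j)$ with $dist(u,x)\le t_j$. We start at level 0 from a GMM point. A *step* along a list moves to a point of that list within $t_{j'}$ of $x$, where $j'$ is the new level. As soon as the level is at least $s$, we stop and call $x$ near. Until then we repeat the following.

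- If $x$ is $j$-rich, let $q_j=\lceil P\,n(x,6t_j)/n(x,\rho_j)\rceil$. If the rich list has at least $q_j$ points, stop with type group and scale $t_j$, using the first $q_j$ as sites. Otherwise step along the rich list.
- If $x$ is not $j$-rich, perform a *run* of three plain steps and one long step. If one of the three plain lists has at least $k$ points, stop there with type solo, using its first $k$ points as sites. The scale is $t_i$, where $i$ is the current level.

The long list in a run has fewer than $k$ points. Indeed, it lies in $B(x,2t_{j+3})\subseteq B(x,t_{j+2})$. Since $x$ is not $j$-rich, the points of its input set in this ball are covered by fewer than $k$ balls of radius $\rho_j$. The points of the list are more than $t_{j+3+\ell}\ge2\rho_j$ apart.

Next we check that the algorithm makes all these calls. A step to position $i$ divides the budget by $4i$. As $s\le\ell^2$, at most $\ell$ runs are started, and together they divide it by at most $(4k)^{4\ell}$. The rich steps divide it by at most
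$$\prod_{j=0}^{s-1}8P\,\frac{n(x,t_{j-1})}{n(x,t_{j+\ell+4})}\le(8P)^sk^{\ell+5},$$
since the product telescopes and every count is between 1 and $k$. So the budget stays at least 1. Also $q_j\le2Pk\le W_0$, so the required witnesses are kept.

If we stopped at a level $j\ge s$, then either $x$ is kept, or $k$ points within $2t_j\le\eta$ of it are kept. Finally, a solo or group point of scale at most $\eta/3$ has $k$ kept points within $\eta$, and we relabel it near. □

**LEMMA 4.** *There are a $k$-set $A\subseteq T$ and a random bijection $g:A\to O$ such that, for all distinct $a,b\in A$,*
$$\mathbb E\,dist(g(a),g(b))\le25\lambda\,dist(a,b)+2\eta.$$

PROOF. We partition $O$ into atoms, place the atoms in order of scale, and then define $g$.

*Atoms.* Scan the group points in nonincreasing order of scale. Make $x$ a *leader* if $dist(x,y)>2\rho(y)$ for every earlier leader $y$. The balls $B(y,\rho(y))$ of the leaders are disjoint. Put every point of $O\cap B(y,\rho(y))$, of any type, into the atom $E_y$. Put each remaining group point into the atom of a leader $y$ within $2\rho(y)$ of it. Thus
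$$E_y\subseteq B(y,2\rho(y)),\qquad |E_y|\ge n(y,\rho(y)).$$
Each remaining near or solo point $y$ is the leader of an atom $E_y=\{y\}$, and we set $\rho(y)=0$.

*Placement.* We maintain a set of *live* leaders. Each has a position $p(y)$ and a *load* $F_y\supseteq E_y$. The live loads partition the points of the atoms processed so far, and satisfy
$$|F_y|\le2|E_y|,\qquad\sum_{o\in F_y}dist(o,y)\le3\rho(y)|F_y|.\tag{3}$$
A leader becomes live when it is processed, and its position and load do not change afterwards.

Process the near leaders first. Those in $T$ are their own positions. Each of the others takes an unused point of $T$ within $\eta$, which is possible because it has $k$ choices. Their loads are singletons.

Process the other leaders in nondecreasing order of scale. Each will be positioned at one of its sites. Let $x$ be the current leader and $t=t(x)$. Every live $y$ has $dist(y,p(y))\le3t$ and $\rho(y)\le t/8^5$. The balls of radius $t/(2\lambda)$ about the sites of $x$ are disjoint.

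If $x$ is solo, one of these $k$ balls contains no live position. Take its center as $p(x)$ and set $F_x=\{x\}$.

Suppose $x$ is a group leader. A live $y$ positioned in one of the balls has $dist(y,x)\le5t+t/16$, so $E_y\subseteq B(x,6t)$. By (3), the loads of all such $y$ have total size at most $2n(x,6t)$. By the bound on the number of sites, some ball carries total load at most
$$2n(x,\rho(x))/P\le2|E_x|/P.$$
Take its center as $p(x)$. The leaders positioned in this ball are *evicted* and cease to be live. Let $F_x$ be the union of $E_x$ and their loads.

The first part of (3) holds for $x$ since $P\ge2$. The points of an evicted load $F_y$ have average distance at most $3\rho(y)+dist(y,x)\le6t$ from $x$. Since $P=12t/\rho(x)$,
$$\sum_{o\in F_x}dist(o,x)\le2\rho(x)|E_x|+6t\cdot\frac{2|E_x|}{P}=3\rho(x)|E_x|.$$
This proves the second part.

*The bijection.* For each leader $y$ that is live at the end, define $A_y\subseteq T$ as follows. If $y$ is near or solo, $A_y=\{p(y)\}$. Otherwise $A_y$ consists of $|F_y|$ witnesses of $p(y)$. Let $A=\bigcup_yA_y$, and let $g$ be a uniformly random bijection from each $A_y$ to $F_y$. By (3), $\mathbb E\,dist(g(a),y)\le3\rho(y)$ for $a\in A_y$. There are three kinds of pairs.

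- Suppose $a,b$ are distinct points of the same $A_y$. Then $dist(a,b)>\rho(y)$, and the expected distance of their images is at most $6\rho(y)$.
- Suppose $a,b$ represent two near leaders. Then $a\ne b$, and their images are at distance at most $dist(a,b)+2\eta$.
- Otherwise $a\in A_x$ and $b\in A_y$, where $x$ is not near and was processed after $y$. Let $t=t(x)$. As $y$ remained live, $dist(p(x),p(y))>t/(2\lambda)$. The points $a$ and $b$ are within $t/(8\lambda)$ of these positions, so $dist(a,b)>t/(4\lambda)$. Also $dist(a,x)\le2t+t/64$ and $dist(b,y)\le3t$. Hence
$$\mathbb E\,dist(g(a),g(b))\le dist(a,b)+6t\le25\lambda\,dist(a,b).$$

The last two cases also show that the sets $A_y$ are disjoint. So $|A|=k$ and $g$ is a bijection onto $O$. □

PROOF OF THEOREM 2. Let $D_A$ be the metric of $A$, and let $D_g(a,b)=dist(g(a),g(b))$. By symmetry, $div(D_g)=div(O)$ for every $g$. Concavity, Lemma 4 and the Lipschitz property give
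$$div(O)\le div(\mathbb E D_g)\le div(25\lambda D_A+2\eta U)\le25\lambda\,div(A)+6r\,div(U).$$
The GMM points of some input set are at least $r$ apart, so $r\,div(U)\le div_k(T)$. Therefore $div(O)\le(25\lambda+6)div_k(T)\le\alpha\,div_k(T)$. □

Taking $\kappa=k^2$ gives the following.

**COROLLARY 1.** *For $208\le\alpha\le k$, one map of size $k^{O(\sqrt{\log_\alpha k})}$ is an $\alpha$-composable core-set for all remote-$\Pi$ problems.*

## 4. NON-EXISTENCE OF BETTER CORE-SETS

In this section the map $c$ may depend on both the measure and the ambient space.

### 4.1 Factors Below the Threshold

We use Solecki's theorem [16]: every finite metric space $Y$ is contained in a finite metric space $\Delta$ such that every isometry between two subsets of $Y$ extends to an isometry of $\Delta$.

**THEOREM 3.** *For every measure $div$, every $1\le\alpha<\alpha^*(div)$ and every $K$, there is a finite metric space in which $div$ has no $\alpha$-composable core-set of size $K$.*

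PROOF. Take a template $(D,\delta)$ whose ratio exceeds $\alpha$. Let $S_0$ be its blow-up with $kK$ copies instead of $k$. This does not change the value of $div_k$.

For each $i$ with $\delta_i>0$, add a point $x_i$ at distance $\delta_i$ from all copies of $i$, and extend distances by shortest paths. Distances in $S_0$ are unchanged. The points $x_i$, together with the points $i$ having $\delta_i=0$, induce the metric $D^\delta$. Let $S_i$ consist of $x_i$ and the copies of $i$. This set is equilateral.

Embed the whole space in $\Delta$ by Solecki's theorem, and let $\gamma$ be a uniformly random isometry of $\Delta$. Every permutation of $S_i$ extends to an isometry of $\Delta$. Hence, given the set $\gamma(S_i)$, the point $\gamma(x_i)$ is uniform in it. It belongs to $c(\gamma(S_i))$ with probability less than $1/k$.

For some $\gamma$, then, no $\gamma(x_i)$ is kept. For the input sets $\gamma(S_0)$ and $\gamma(S_i)$, the optimum is at least $div(D^\delta)$. The union of their core-sets lies in $\gamma(S_0)$, so it achieves at most $div_k(Z(D,\delta))$. □

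### 4.2 Size for Arbitrary Measures

In the remaining constructions, points are strings of equal length. Two strings that first differ at position $i$ are at distance $\lambda^{-i}$. This is an ultrametric.

**LEMMA 5.** *For every $\alpha\ge1$ and odd $k=2s+1\ge7$, some measure has no $\alpha$-composable core-set of size less than $2^s$ in some finite ultrametric.*

PROOF. Take $\lambda>\alpha$. For $p\in\{1,2\}^s$, the *leaf* $p$ is the string $p_10p_20\cdots p_s0$. Its *$j$th pair* consists of the strings $p_10\cdots p_{j-1}0\,\bar p_j\,a\,0\cdots0$ for $a=1,2$, where $\bar p_j=3-p_j$. Let $O_p$ consist of the leaf and its $s$ pairs. All the sets $O_p$ are isometric. Define $div(A)$ as the maximum, over bijections $f:O_p\to A$, of $\min_{x\ne y}dist(f(x),f(y))/dist(x,y)$.

Let $S_1$ be the set of all leaves, and suppose $c(S_1)$ misses $p$. Let $S_2$ consist of the pairs of $p$ and one other leaf. The optimum is at least 1. A solution of value at least $1/\alpha$ gives a map $f$ from $O_p$ into $c(S_1)\cup c(S_2)$ that shrinks no distance, because all distances are powers of $\lambda$.

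Suppose inductively that the images of the leaf and of pairs $j,\dots,s$ begin with $p_10\cdots p_{j-1}0$. The images of the $j$th pair must differ from the rest of these images at position $2j-1$. So they agree with each other there, and must differ at position $2j$. This forces their symbol at position $2j-1$ to be $\bar p_j$, and the other images continue with $p_j0$. Hence $f$ maps the leaf $p$ to itself, a contradiction. □

### 4.3 Size for Remote-$\Pi$

**THEOREM 4.** *There is a constant $c_0>0$ such that, for all $2\le\alpha\le k$, there are a graph family $\Pi$ and a finite ultrametric in which every $\alpha$-composable core-set for remote-$\Pi$ has size at least $k^{c_0\sqrt{\log_\alpha k}}$. Two input sets suffice.*

The optimum will have a heavy cluster at one leaf of a tree, and a blocker in every branch leaving the path to that leaf. A solution that misses the leaf must place many points next to some blocker. We show that it can afford neither to keep that blocker nor to give it up.

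PROOF. Let $\lambda$ be a power of two with $8\alpha<\lambda\le16\alpha$, and let $h=\lfloor\sqrt{(\log_\lambda k)/120}\rfloor$. Note that $\log_\alpha k\le5\log_\lambda k$. If $h=0$, the trivial lower bound $k$ suffices. Otherwise set
$$b=\lambda^h,\qquad s=h^2\le b,\qquad \ell=10h.$$
We prove the lower bound $b^s=\lambda^{h^3}=k^{\Omega(\sqrt{\log_\alpha k})}$.

Let $y$ be the largest power of two with $bsy\le k$. Then $k\le2b^2y$ and $y\ge\lambda^{117h^2}$. For $1\le j\le s$, let $\hat\jmath$ be the least multiple of $\ell$ greater than $j$, and put
$$N_j=b^{2\ell+8(\hat\jmath-j)},\qquad m_j=y/N_j,\qquad d_j=b^5\lambda^{\hat\jmath}.$$
We have $N_j\le\lambda^{100h^2}$ and $d_j\le\lambda^{16h^2}$. So $m_j$ is an integer and $d_j\le m_j$.

*The space.* Strings have length $s+2\ell$, and unspecified symbols are 0.

- For each *leaf* $p\in[b]^s$ there are $k$ *tree points*. They begin with $p$ and have last symbol in $[k]$.
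- For each $u\in[b]^j$, $1\le j\le s$, there is a *blocker* $Y_u$ of level $j$, with $y$ points. They begin with $u$, have a symbol from $\{-1,\dots,-N_j\}$ at position $\hat\jmath$, and have last symbol in $[m_j]$. The symbol at position $\hat\jmath$ divides $Y_u$ into $N_j$ *pieces* of $m_j$ points.

The *siblings* of $p$ at level $j$ are the strings $p_1\cdots p_{j-1}a$ with $a\in[b]\setminus\{p_j\}$. There are $(b-1)s<b^2$ siblings in all. Let $O_p$ consist of their blockers and of $k-(b-1)sy\ge y$ tree points of the leaf $p$. All the sets $O_p$ are isometric.

Let $\Pi$ be the family of graphs on $[k]$ that have weight at least $y/8$ under every bijection to $O_p$. The claim below shows in particular that $\Pi$ is nonempty, and by definition $div(O_p)\ge y/8$.

**Claim 1.** *Let $A$ be a $k$-set of tree points and blocker points of $O_p$, containing no tree point of the leaf $p$. Then some graph of $\Pi$ has a placement on $A$ of weight at most $y/\lambda$.*

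The claim implies the theorem. Let $S_1$ be the set of all tree points. If $|c(S_1)|<b^s$, then $c(S_1)$ misses some leaf $p$ entirely. Let $S_2$ consist of the blockers of $O_p$ and the tree points of another leaf. The optimum is at least $y/8$, while the union of the core-sets achieves at most $y/\lambda$. The ratio is at least $\lambda/8>\alpha$.

PROOF OF CLAIM 1. Let $A_j$ consist of the tree points of $A$ beginning with $p_1\cdots p_{j-1}$ and the blocker points of $A$ of levels greater than $j$. Then $A_1\supseteq\dots\supseteq A_s$. Divide $A_j$ into *lumps* according to the first $\hat\jmath+\ell-1$ symbols. Each lump has diameter at most $\lambda^{-\hat\jmath-\ell}$.

We count the lumps. The tree points of $A_j$ meet at most $b^{2\ell}\le N_j/b^8$ of them. Consider a blocker of level $i>j$. If $\hat\imath=\hat\jmath$, it meets at most $N_i\le N_j/b^8$ lumps. Otherwise $\hat\imath\ge\hat\jmath+\ell$, and it meets at most one. Hence
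$$A_j\text{ has at most }N_j/b^6\text{ lumps}.\tag{4}$$

We build a graph $H$ on $A$ from two kinds of edges.

*Hub edges.* For every $j$ and every lump of $A_j$ with at least $d_j$ points, choose $d_j$ of its points as hubs. Join each hub to all other points of the lump. Since $\lambda^\ell=b^{10}$, the total length of these edges is at most
$$s\,k\,b^5\lambda^{-\ell}\le2y/b^2\le y/(2\lambda).$$

*Link edges.* Let $\mu=y/b^3$. The set $A$ has at least $y$ tree points, each beginning with a sibling of $p$. So some sibling is a prefix of at least $\mu$ of them. Choose such a sibling $u$ with the smallest level $j_0$, and let $X$ be a set of $\mu$ of these tree points.

If $|A\cap Y_u|<y/2$, add no link edges. Otherwise choose $Y\subseteq A\cap Y_u$ of size $y/2$. Divide each of $X$ and $Y$ into $\mu/\lambda^{j_0}$ equal groups, and join corresponding groups completely. The division is possible because all these numbers are powers of two and $\lambda^{j_0}\le\mu\le y/2$. This gives a biregular graph with $y\lambda^{j_0}/2$ edges. All its vertices begin with $u$, so its total length is at most $y/(2\lambda)$.

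Thus $H$ has weight at most $y/\lambda$ on $A$. It remains to show that $H$ belongs to $\Pi$. Suppose that some bijection $g:A\to O_p$ gives it weight less than $y/8$.

We first show that, for every $j$,
$$g\text{ maps at most }y/b^5\text{ points of }A_j\text{ into blockers of level }j.\tag{5}$$
Call such a point *excused* if its lump has no hubs, or if the piece containing its image also contains the images of more than half of the hubs of its lump. Each lump has at most $m_j$ excused points. By (4), at most $y/b^6$ points are excused.

A piece of level $j$ is at distance at least $\lambda^{-\hat\jmath}$ from the rest of $O_p$. So every unexcused point has at least $d_j/2$ edges whose images have at least this length. If (5) fails, there are at least $y/(2b^5)$ unexcused points. Each edge is counted at most twice, so the weight is at least
$$\frac12\cdot\frac{y}{2b^5}\cdot\frac{d_j}{2}\cdot\lambda^{-\hat\jmath}=\frac y8.$$
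This contradiction proves (5).

Let $V$ be the union of the blockers of $O_p$ of levels at most $j_0$. We count the preimages of $V$ outside $Y_u$.

- At most $sy/b^5\le y/b^4$ lie in $A_{j_0}$. This follows from (5), as $A_{j_0}\subseteq A_j$ for $j\le j_0$.
- At most $b^2\mu=y/b$ are tree points outside $A_{j_0}$, by the minimality of $j_0$.
- The others lie in $V\setminus Y_u$, which has $|V|-y$ points.

So at least $y-y/b^4-y/b\ge3y/4$ points of $A\cap Y_u$ map into $V$. In particular the link edges were added, and at least half of $Y$ maps into $V$. On the other hand $X\subseteq A_{j_0}$, so at most $y/b^4\le|X|/4$ points of $X$ map into $V$.

By biregularity, at least a quarter of the link edges are mapped between $V$ and $O_p\setminus V$. Points of $O_p\setminus V$ begin with $p_1\cdots p_{j_0}$, and points of $V$ do not. Each such edge therefore has length at least $\lambda^{-j_0}$, and their total is at least $y/8$. This contradiction proves the claim and the theorem. □

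Taking $\alpha$ to be a small power of $k$ gives the following.

**COROLLARY 2.** *For every constant $\beta\ge1$ there is $\gamma>0$ such that, for all large $k$, some remote-$\Pi$ problem has no $k^\gamma$-composable core-set of size $k^\beta$.*

## 5. CONCLUSIONS AND OPEN PROBLEMS

We determined the approximation threshold of bounded-size composable core-sets for every symmetric, monotone and homogeneous pairwise measure in general metrics. We also showed that, for $208\le\alpha\le k$, the worst-case size for remote-$\Pi$ problems is $k^{\Theta(\sqrt{\log_\alpha k})}$.

Several questions remain. Is there a usable criterion for an individual measure to have constant-factor core-sets of polynomial size? What is the supremum of $\alpha^*$ over all $k$ and all measures, which we have placed between $7/2$ and 5? Can the Ramsey-type size in Theorem 1 be reduced to $2^{\mathrm{poly}(k/\epsilon)}$?
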